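# Conjugate gradient methods in UMD Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the Hilbert space convergence rates for linear problems can be attained in every UMD Banach space. This class contains $L^p$ and $W^{k,p}$, $1<p<\infty$, and their closed subspaces. Suppose that a convex quadratic function on a space with UMD constant $\beta$ has second differential bounded by $M$ and a minimizer at distance $R$ from the starting point. Then $n$ steps of a conjugate direction method, each applying the operator once, leave an error of at most $512\beta^2MR^2/n^2$. Among deterministic methods the order $n^{-2}$ is optimal in every infinite dimensional UMD space, and for $n\ge\beta^2$ the factor $\beta^2$ cannot be improved in general. For a solvable linear equation between two UMD spaces, with no symmetry or definiteness, a second method makes the residual $O(1/n)$. Both methods replace the metric gradient by a concave maximization built from a Burkholder function. That problem does not involve the operator, is assumed to be solved exactly, and is explicit in Sobolev spaces.

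*Keywords:* Conjugate gradient methods; Metric gradient; UMD spaces; Burkholder functions; Oracle complexity; Sobolev spaces

## 1. Introduction

The conjugate gradient method was introduced by Hestenes and Stiefel [12] in 1952 and carried over to Hilbert space by Hayes [10]. On a convex quadratic function with a minimizer, its error after $n$ steps is $O(n^{-2})$. If the second differential lies between $m$ and $M$, it halves the error in $O(\sqrt{M/m})$ steps. Applied to the normal equations of a general linear system, it halves the residual in $O(M/m)$ steps, where $M/m$ is the condition number.

In 1972, Golomb and Tapia [8] defined the metric gradient in a normed space. In 2005, Stein [22] used it to formulate the Polak–Ribière, Daniel and Fletcher–Reeves algorithms in Banach spaces, with Sobolev spaces and forms of finite signature in view. His convergence theorem gives no rate, and its hypothesis
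$$m\|h\|^2\le d^2F(x)(h,h)\le M\|h\|^2 \tag{1.1}$$
forces the space to be isomorphic to a Hilbert space. Herzog and Wollner [11] later gave a conjugate direction method for linear systems in Banach spaces. The question addressed here is whether the *speed* of conjugate gradients survives without an inner product.

The general theory of convex minimization suggests that it does not. In 1985, Nemirovski and Nesterov [17] obtained the rate $n^{-2}$ in $L^p$ for $1<p\le2$, but only $n^{-1-2/p}$ for $p>2$; see also [1]. In 2015, Guzmán and Nemirovski [9] showed that the latter exponent is optimal for smooth convex functions on the ball of $\ell^p$. Their examples, however, are not quadratic.

We prove that linear problems suffer no such loss in any space with unconditional martingale differences (UMD). Write $\beta(X)$ for the UMD constant of $X$, and $R$ for the distance from the starting point to a solution $x^*$, which is assumed to exist.

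* If $F$ is quadratic and $0\le d^2F(h,h)\le M\|h\|^2$, then $F(x_n)-F(x^*)\le512\,\beta(X)^2MR^2/n^2$ (Corollary 5.1). Section 6 gives matching lower bounds for deterministic methods.
* Under (1.1), the error is halved every $O(\beta(X)\sqrt{M/m})$ steps. This holds globally for quadratic functions, and near the minimizer for convex $C^2$ functions (Corollary 5.2).
* If $A:X\to Y$ is any linear operator between UMD spaces with $\|A\|\le M$, then $\|Ax_n-b\|\le256\,\beta(X)\beta(Y)MR/n$ (Theorem 5.2). This includes forms of arbitrary signature and nullity.

The cost of a method is measured by its applications of the operator and its adjoint. Auxiliary problems that involve only the space are not counted, as is usual for the metric gradient. For nonquadratic functions we also assume exact minimization on subspaces of dimension three. In a general UMD space the auxiliary problem is not computationally explicit. In $W_0^{1,p}$ it is a variational problem of $p$-Laplace type.

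The usual proofs of fast convergence bound the sum $\sum\|d_k\|^2$ of the squared steps. That requires a strongly convex function of quadratic growth, and $L^p$ has none when $p>2$. We bound the random sum $\mathbb E\|\sum\pm d_k\|^2$ instead. This suffices for linear problems, because a linear operator commutes with the random sum.

The function we use comes from Burkholder's work [2,3]. Foster, Rakhlin and Sridharan [7] brought such functions into online learning, where they bound regret by a random sum of *gradients*. We need a different estimate, in which a random sum of *steps* appears with a negative sign. The outer loop of our first algorithm follows Nemirovski [15], and that of the second follows Chambolle and Pock [4]. The induction in Lemma 4.2 is the "be the leader" argument of [14].

Some special geometries were known to allow fast rates. Ene, Nguyen and Vladu [5] accelerate under an unknown diagonal bound on the Hessian by working coordinatewise. Sherman [21] obtains the rate $1/n$, up to logarithms, for games between a cube and a simplex, using the entries of the matrix. Ouyang [19] treats quadratics on the $\ell^1$ ball that are smooth in the Euclidean norm. Our methods use no coordinates, matrix entries or given Euclidean structure.

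## 2. Conjugate direction algorithms in Banach spaces

The metric gradient associated with $g\in X^*$ maximizes $g(x)-\frac12\|x\|^2$. We replace the last term by a concave function that remembers earlier steps. Given functionals $g_1,g_2,\dots$, one at a time, put $z_0=0$ and let
$$z_k\ \text{ maximize }\ (g_1+\dots+g_k)(x)+W_k(x). \tag{2.1}$$
Here $W_k(x)=W_k(x;z_1,\dots,z_{k-1})$ is a *gauge*, as defined in Section 3. Throughout, $d_k=z_k-z_{k-1}$.

**Algorithm 1** (minimization of a convex function $F$).

(a) Choose $x_0\in X$ and set $k=1$.

(b) Put $g_k=-k\,dF(x_{k-1})$ and compute $z_k$ from (2.1).

(c) Choose a finite dimensional subspace $V_k$ containing $x_{k-1}-x_0$, $z_{k-1}$ and $z_k$.

(d) Let $x_k$ minimize $F$ on $x_0+V_k$. Increase $k$ and return to (b).

One may take for $V_k$ the span of the three vectors in (c), or the span of $z_1,\dots,z_k$. Suppose that $F(x)=\frac12(Ax)(x)-b(x)$ with $A:X\to X^*$ symmetric. Once $Ax_0$ is known, either choice needs only the product $Az_k$ at step $k$. With the second choice $A(x_k-x_{k-1})$ vanishes on $V_{k-1}$, so the steps $x_k-x_{k-1}$ are mutually conjugate.

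**Algorithm 2** (solution of $Ax=b$, where $A:X\to Y$ and $\|A\|\le M$).

(a) Choose $x_0\in X$, put $y_{-1}=y_0=0$ in $Y^*$, and set $k=1$.

(b) Put $g_k=-M^{-1}A^*(2y_{k-1}-y_{k-2})$ and compute $z_k$ from (2.1).

(c) Put $r_k=A(x_0+z_k)-b$. Compute $y_k$ by the rule (2.1) in the space $Y^*$, from the functionals $M^{-1}r_1,\dots,M^{-1}r_k$.

(d) Put $x_k=x_0+(z_1+\dots+z_k)/k$. Increase $k$ and return to (b).

## 3. Assumptions

All spaces are real. The letters $\varepsilon_1,\varepsilon_2,\dots$ denote independent uniform signs. For vectors in any normed space we write
$$[h_1,\dots,h_n]=\Big(\mathbb E\Big\|\sum_{k=1}^n\varepsilon_kh_k\Big\|^2\Big)^{1/2}.$$
The exponents $p,q\in(1,\infty)$ satisfy $1/p+1/q=1$.

*The space.* Let $\delta_1,\dots,\delta_n$ be the differences of an $X$-valued martingale on a finite probability space. We take the first $\sigma$-algebra to be trivial, so that $\delta_1$ is the constant initial value. Let $\theta_1,\dots,\theta_n$ be predictable multipliers in $[-1,1]$. The UMD constant $\beta=\beta(X)$ is the least number for which one always has
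$$\mathbb E\Big\|\sum\theta_k\delta_k\Big\|^2\le\beta^2\,\mathbb E\Big\|\sum\delta_k\Big\|^2, \tag{3.1}$$
and $X$ is a UMD space if $\beta<\infty$.

We use the following standard facts [13, Vol. I, Chapter 4]. Deterministic signs $\theta_k$ give the same constant, and $\beta(X^*)=\beta(X)$. A UMD space is reflexive and has an equivalent uniformly convex norm. The Lebesgue spaces, Sobolev spaces and Schatten classes with exponent in $(1,\infty)$ are UMD, as are their closed subspaces and quotients.

*The gauge.* A gauge of exponent $p$ and constant $K$ assigns a function $W_n:X\to\mathbb R$ to every $n\ge1$ and all $z_1,\dots,z_{n-1}\in X$, subject to three conditions.

(G1) $W_n$ is concave and differentiable along every line, and $W_n(x)/\|x\|\to-\infty$ as $\|x\|\to\infty$. Also $W_1\le0$.

(G2) $p\,W_n(x)\ge[d_1,\dots,d_{n-1},x-z_{n-1}]^p-(K\|x\|)^p$.

(G3) For every choice of $z_n$ there is a concave $\widetilde W:X\to\mathbb R$ with $\widetilde W\ge W_n$, $\widetilde W\ge W_{n+1}$ and $\widetilde W(z_n)=W_n(z_n)$.

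By (G2), the concave function $W_n$ is locally bounded below, hence continuous. So the maximum in (2.1) is attained when $X$ is reflexive.

*The function.* In Algorithm 1 we assume that $F$ is convex and Fréchet differentiable, and that it has a minimizer $x^*$. We also assume that the minima in (d) exist, which is automatic if $F$ is quadratic. Put
$$R=\|x_0-x^*\|,\qquad e_k=F(x_k)-F(x^*),\qquad C=\{x:F(x)\le F(x_0)\}.$$
Let $\Delta(h)\in[0,\infty]$ be the least number such that
$$(dF(x+th)-dF(x))(h)\le t\,\Delta(h)\quad\text{whenever } t>0 \text{ and } x,\,x+th\in C.$$
If $F$ is twice differentiable, then $\Delta(h)\le\sup_{x\in C}d^2F(x)(h,h)$. Finally, $M_n$ is any positive number such that
$$\sum_{k=1}^n\Delta(h_k)\le M_n[h_1,\dots,h_n]^2\quad\text{for all }h_1,\dots,h_n\in X. \tag{3.2}$$
Algorithm 1 uses neither $M_n$ nor $R$.

## 4. Preliminaries

**Lemma 4.1.** *Let $h_k\in X$ and $g_k\in X^*$.*

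(1) *If $|t_k|\le1$ for all $k$, then $[t_1h_1,\dots,t_nh_n]\le[h_1,\dots,h_n]$.*

(2) $|\sum g_k(h_k)|\le[g_1,\dots,g_n]\,[h_1,\dots,h_n]$.

(3) *If $Q$ is a quadratic form with $Q(h)\le M\|h\|^2$, then $\sum Q(h_k)\le M[h_1,\dots,h_n]^2$.*

*Proof.* The left side of (1) is convex and even in each $t_k$. Parts (2) and (3) follow from the identities
$$\sum g_k(h_k)=\mathbb E\Big(\sum\varepsilon_kg_k\Big)\Big(\sum\varepsilon_kh_k\Big),\qquad \sum Q(h_k)=\mathbb E\,Q\Big(\sum\varepsilon_kh_k\Big).\qquad\square$$

The convergence proofs use the gauge only through the next inequality.

**Lemma 4.2.** *Let $z_1,\dots,z_n$ be obtained from arbitrary $g_1,\dots,g_n$ by (2.1), with a gauge of exponent $p$ and constant $K$. Then, for all $x\in X$,*
$$\sum_{k=1}^ng_k(x-z_k)\le\frac1p(K\|x\|)^p-\frac1p[d_1,\dots,d_n,x-z_n]^p. \tag{4.1}$$

*Proof.* Put $S_k=g_1+\dots+g_k$ and $S_0=0$. Take $\widetilde W$ from (G3) at step $k$. Let $\psi(t)$ and $\phi(t)$ be the values of $S_k+W_k$ and $S_k+\widetilde W$ at $z_k+t(x-z_k)$.

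Since $z_k$ is a maximizer, $\psi'(0)=0$. Since $\phi\ge\psi$ with equality at $0$, the left derivative of $\phi$ at $0$ is at most $0$. Concavity gives $\phi(1)\le\phi(0)$. As $W_{k+1}\le\widetilde W$, it follows that
$$S_k(x)+W_{k+1}(x)\le S_k(z_k)+W_k(z_k)\le g_k(z_k)+\sup\,(S_{k-1}+W_k).$$
Starting from $W_1\le0$, induction yields $S_n(x)+W_{n+1}(x)\le\sum_{k\le n}g_k(z_k)$. Now apply (G2). $\square$

We next construct a gauge on a UMD space $X$. Let $\|\cdot\|_0$ be an equivalent uniformly convex norm on $X^*$. The norms $(\|\cdot\|^2+\eta\|\cdot\|_0^2)^{1/2}$, $\eta>0$, are uniformly convex, so their duals are uniformly smooth. Taking $\eta$ small and rescaling, we get a uniformly smooth norm $|\cdot|$ on $X$ with
$$\tfrac32\beta\|x\|\le|x|\le2\beta\|x\|.$$
Following Burkholder, define
$$U(x,y)=\sup\mathbb E\big(\|\tilde f\|^2-|f|^2\big),\qquad f=x+\sum_{k\ge2}\delta_k,\quad\tilde f=y+\sum_{k\ge2}\theta_k\delta_k.$$
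The supremum runs over all finite sequences $\delta_k,\theta_k$ as in (3.1).

**Lemma 4.3.** *For $x,y\in X$ and $|\theta|\le1$ the following hold.*

(1) $\|y\|^2-4\beta^2\|x\|^2\le U(x,y)\le3\|y-\theta x\|^2-\frac13|x|^2$.

(2) *$U(x,\cdot)$ is convex.*

(3) *The function $h\mapsto U(x+h,y+\theta h)$ is concave and differentiable along every line.*

*Proof.* (1) The lower bound comes from taking all $\delta_k=0$. For the upper bound, put $r=(\mathbb E|f|^2)^{1/2}$ and $a=\|y-\theta x\|$. Apply (3.1) with $\delta_1=x$ and $\theta_1=\theta$. This gives
$$\mathbb E\|\tilde f\|^2\le(a+\tfrac23r)^2\le3a^2+\tfrac23r^2.$$
Therefore
$$\mathbb E(\|\tilde f\|^2-|f|^2)\le3a^2-\tfrac13r^2, \tag{4.2}$$
and $r\ge|x|$ by Jensen's inequality.

(2) $U(x,\cdot)$ is a supremum of convex functions.

(3) Let $h=\alpha_1h_1+\alpha_2h_2$ be a convex combination. Start at $(x+h,y+\theta h)$. Take a first step equal to $h_i-h$ with probability $\alpha_i$, using the multiplier $\theta$, and continue arbitrarily on each of the two branches. Taking suprema over the continuations proves concavity.

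For differentiability, note that for each $\eta>0$ there is a $C_\eta$ such that, for all $v,h\in X$,
$$|v+h|^2+|v-h|^2-2|v|^2\le\eta|v||h|+C_\eta|h|^2.$$
This follows from uniform smoothness when $|h|/|v|$ is small, and from the triangle inequality otherwise.

By (4.2), there is a $B=B(x,y)$ such that every pair $(f,\tilde f)$ with value at least $U(x,y)-1$ satisfies $\mathbb E|f|\le B$. Translate such a pair by $\pm t(h,\theta h)$, where $t>0$. Using the convexity of $\|\cdot\|^2$ and taking the supremum, we obtain
$$U(x+th,y+t\theta h)+U(x-th,y-t\theta h)-2U(x,y)\ge-\eta Bt|h|-C_\eta t^2|h|^2.$$
Since $\eta$ is arbitrary, the right derivative at $t=0$ is at least the left derivative. By concavity they are equal. The point $(x,y)$ was arbitrary, so (3) follows. $\square$

**Theorem 4.1.** *On a UMD space $X$, the functions*
$$W_n(x)=32\,\mathbb E\,U\Big(x,\ \frac18\sum_{k<n}\varepsilon_kd_k+\frac14\varepsilon_n(x-z_{n-1})\Big)$$
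*form a gauge of exponent $2$ and constant $16\beta(X)$.*

*Proof.* Condition (G1) follows from parts (1) and (3) of Lemma 4.3 with $\theta=\varepsilon_n/4$. Condition (G2) follows from the lower bound for $U$ and Lemma 4.1(1).

To prove (G3), put
$$a=\tfrac14(x-z_{n-1}),\qquad b=\tfrac34(x-z_n),\qquad\Phi_x(y)=32\,\mathbb E\,U\Big(x,\frac18\sum_{k<n}\varepsilon_kd_k+y\Big).$$
Define $\widetilde W(x)=\mathbb E\,\Phi_x(\varepsilon_na+\varepsilon_{n+1}b)$. In the second argument of $U$, the coefficient of $x$ is $\frac14\varepsilon_n+\frac34\varepsilon_{n+1}\in[-1,1]$. So $\widetilde W$ is concave by Lemma 4.3(3). Since $\Phi_x$ is convex, averaging over $\varepsilon_{n+1}$ gives $\widetilde W\ge W_n$. Equality holds at $z_n$, where $b=0$.

It remains to compare $\widetilde W$ with $W_{n+1}$. Since $d_n=4a-\frac43b$,
$$W_{n+1}(x)=\mathbb E\,\Phi_x(\xi a+\zeta b),\qquad\xi=\tfrac12\varepsilon_n,\quad\zeta=\tfrac13\varepsilon_{n+1}-\tfrac16\varepsilon_n.$$
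Here $|\xi|+|\zeta|\le1$. Hence the four numbers $\frac14(1+\sigma\xi+\tau\zeta)$, with $\sigma,\tau=\pm1$, are nonnegative and sum to one. With these weights the points $\sigma a+\tau b$ have barycenter $\xi a+\zeta b$. By convexity,
$$\Phi_x(\xi a+\zeta b)\le\frac14\sum_{\sigma,\tau}(1+\sigma\xi+\tau\zeta)\,\Phi_x(\sigma a+\tau b).$$
Since $\mathbb E\xi=\mathbb E\zeta=0$, taking expectations gives $W_{n+1}(x)\le\widetilde W(x)$. $\square$

The converse shows that UMD is exactly the condition for such gauges to exist on a space and its dual.

**Theorem 4.2.** *If $X$ and $X^*$ have gauges of exponent $2$ with constants $K$ and $K'$, then $\beta(X)\le KK'$.*

*Proof.* Let $z_k=\delta_1+\dots+\delta_k$ be a martingale as in (3.1). Conditionally on the first $k$ steps, (G3) and Jensen's inequality bound the mean of $W_{k+1}(z_{k+1})$ by $W_k(z_k)$. Thus $\mathbb EW_n(z_n)\le0$, and (G2) gives
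$$\mathbb E[\delta_1,\dots,\delta_n]^2\le K^2\,\mathbb E\|z_n\|^2.$$
The same holds, with $K'$, for an $X^*$-valued martingale on the same filtration. Denote its differences by $\delta'_k$ and its final value by $z'_n$. By Lemma 4.1,
$$\mathbb E\,z_n'\Big(\sum\theta_k\delta_k\Big)=\mathbb E\sum\theta_k\delta_k'(\delta_k)\le KK'(\mathbb E\|z_n\|^2)^{1/2}(\mathbb E\|z_n'\|^2)^{1/2}.$$
Taking the supremum over $z_n'$ with $\mathbb E\|z_n'\|^2\le1$ proves (3.1). $\square$

## 5. Convergence of the algorithms

We use the assumptions and notation of Section 3.

**Lemma 5.1.** *If $x\in C$ and $\Delta(h)<\infty$, then*
$$(dF(x)(h))^2\le2\Delta(h)\Big(F(x)-\inf_tF(x+th)\Big).$$

*Proof.* Put $\phi(t)=F(x+th)$. Since $\Delta(-h)=\Delta(h)$, we may assume $\phi'(0)=-s<0$. As long as $\phi'$ stays negative, the point $x+th$ stays in $C$, and so $\phi'(t)\le-s+t\Delta(h)$. Because $\phi$ is bounded below, this forces $\Delta(h)>0$. Because $\phi'$ is continuous, the estimate holds on all of $[0,s/\Delta(h)]$. Integrate over this interval. $\square$

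**Theorem 5.1.** *Let $X$ be reflexive, and run Algorithm 1 with a gauge of any exponent and constant $K$. Then*
$$F(x_n)-F(x^*)\le\frac{2K^2M_nR^2}{n^2}.$$

*Proof.* We may assume $R>0$. The sequence $e_k$ is nonincreasing. Put
$$S=\sum_{k=1}^nke_{k-1},\qquad P=\sum_{k=1}^nk^2(e_{k-1}-e_k),\qquad D=[d_1,\dots,d_n].$$
Summation by parts gives
$$P=\sum_{k=1}^n(2k-1)e_{k-1}-n^2e_n\le2S-n^2e_n. \tag{5.1}$$

The line through $x_{k-1}$ in the direction $d_k$ lies in $x_0+V_k$. Lemma 5.1 therefore gives $g_k(d_k)^2\le2k^2(e_{k-1}-e_k)\Delta(d_k)$. By the Cauchy–Schwarz inequality and (3.2),
$$\sum_{k=1}^ng_k(d_k)\le(2M_nP)^{1/2}D. \tag{5.2}$$

The functional $dF(x_{k-1})$ vanishes at $z_{k-1}$ and at $x_{k-1}-x_0$. For $k\ge2$ this follows from step (d), and for $k=1$ both vectors are zero. Hence $g_k(z_k)=g_k(d_k)$. Also, by convexity,
$$g_k(x^*-x_0)=k\,dF(x_{k-1})(x_{k-1}-x^*)\ge ke_{k-1}.$$

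Apply (4.1) at $x=t(x^*-x_0)$, where $t\ge0$, and drop the last entry of the bracket by Lemma 4.1(1). Together with (5.2) and Young's inequality, this gives
$$tS-\frac1p(tKR)^p\le(2M_nP)^{1/2}D-\frac1pD^p\le\frac1q(2M_nP)^{q/2}.$$
The supremum of the left side over $t$ is $\frac1q(S/(KR))^q$. Hence $S^2\le LP$, where $L=2K^2M_nR^2$. By (5.1),
$$Ln^2e_n\le2LS-S^2\le L^2.\qquad\square$$

**Corollary 5.1.** *Let $X$ be a UMD space. Suppose that there is a quadratic form $Q$ with $\Delta(h)\le Q(h)\le M\|h\|^2$ for all $h$. This holds, in particular, if $F$ is quadratic and $0\le d^2F(h,h)\le M\|h\|^2$. Then Algorithm 1, with the gauge of Theorem 4.1, satisfies*
$$F(x_n)-F(x^*)\le\frac{512\,\beta(X)^2MR^2}{n^2}.$$

*Proof.* Lemma 4.1(3) allows $M_n=M$, and $K=16\beta(X)$. $\square$

**Remark.** The form $Q$ need not be known. More generally, suppose that the operators $d^2F(x):X\to X^*$, $x\in C$, are R-bounded by $M$ in the sense of [13, Vol. II, Chapter 8]. Then Lemma 4.1(2) again allows $M_n=M$.

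If $dF$ is merely $M$-Lipschitz and $X$ has cotype $r$ with constant $c$, then Hölder's inequality allows $M_n=c^2Mn^{1-2/r}$. Thus in $L^p$, $p>2$, the same algorithm has the known rate $n^{-1-2/p}$ on smooth convex functions and the rate $n^{-2}$ on quadratic ones.

**Corollary 5.2.** *Let $X$ be a UMD space, and let $F$ be twice differentiable and satisfy (1.1) on $C$, with $m>0$. Assume that*
$$\|d^2F(x)-d^2F(x^*)\|\le m\quad\text{for }x\in C. \tag{5.3}$$
*Restart the algorithm of Corollary 5.1 after every $n=\lceil64\beta(X)\sqrt{M/m}\rceil$ steps. Then each cycle at least halves $F-F(x^*)$.*

*Proof.* By (1.1) and (5.3), $\Delta(h)\le2d^2F(x^*)(h,h)\le2M\|h\|^2$. Also $R^2\le2e_0/m$. Corollary 5.1 gives
$$e_n\le\frac{2048\,\beta^2M}{mn^2}\,e_0\le\frac{e_0}2.$$
The level set shrinks, so the hypotheses persist in the next cycle. $\square$

Condition (5.3) holds for every $x_0$ if $F$ is quadratic. If $d^2F$ is continuous at $x^*$, it holds once $x_0$ is close enough to $x^*$.

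**Theorem 5.2.** *Let $X$ and $Y$ be reflexive, let $A:X\to Y$ be linear with $\|A\|\le M$, and suppose $Ax^*=b$. Run Algorithm 2 with a gauge of exponent $p$ and constant $K$ on $X$, and a gauge of exponent $q$ and constant $K'$ on $Y^*$. Then*
$$\|Ax_n-b\|\le\frac{KK'M\,\|x_0-x^*\|}{n}.$$
*If $X$ and $Y$ are UMD spaces, one can take $KK'=256\,\beta(X)\beta(Y)$.*

*Proof.* Put $w=x^*-x_0$ and $c_k=y_k-y_{k-1}$, so that $c_0=0$ and $r_k=A(z_k-w)$. For this proof only, define $d_{n+1}=w-z_n$ and $r_{n+1}=0$. Then $r_{k+1}-r_k=Ad_{k+1}$ for $1\le k\le n$. Let $D=[d_1,\dots,d_{n+1}]$ and $D'=[c_1,\dots,c_n]$.

Apply (4.1) in $X$ at $w$, and in $Y^*$ at an arbitrary $y$:
$$\frac1M\sum_{k=1}^n(y_{k-1}+c_{k-1})(r_k)\le\frac1p(K\|w\|)^p-\frac1pD^p,$$
$$\frac1M\sum_{k=1}^n(y-y_k)(r_k)\le\frac1q(K'\|y\|)^q-\frac1qD'^{\,q}.$$
Summation by parts, Lemma 4.1 and Young's inequality give
$$\frac1M\sum_{k=1}^n(c_k-c_{k-1})(r_k)=-\frac1M\sum_{k=1}^nc_k(Ad_{k+1})\le DD'\le\frac1pD^p+\frac1qD'^{\,q}.$$
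Add the three inequalities. Since $\sum_{k\le n}r_k=n(Ax_n-b)$, we obtain
$$\frac nM\,y(Ax_n-b)-\frac1q(K'\|y\|)^q\le\frac1p(K\|w\|)^p.$$
The supremum of the left side over $y$ is $\frac1p\big(n\|Ax_n-b\|/(MK')\big)^p$, which proves the estimate. The last assertion follows from Theorem 4.1 and $\beta(Y^*)=\beta(Y)$. $\square$

**Corollary 5.3.** *Suppose, in addition, that $\|Ah\|\ge m\operatorname{dist}(h,\ker A)$ for some $m>0$ and all $h$. If Algorithm 2 is restarted every $\lceil2KK'M/m\rceil$ steps, then each cycle at least halves the residual.*

*Proof.* Theorem 5.2 holds for every solution $x^*$. The distance from $x_0$ to the set of solutions is at most $\|Ax_0-b\|/m$. $\square$

With $Y=X^*$, these results apply to critical points of quadratic functionals of any signature and nullity. Unlike (1.1), the hypothesis of Corollary 5.3 does not force $X$ to be isomorphic to a Hilbert space.

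## 6. Lower bounds

By an *$n$-step method* we mean any deterministic procedure that knows $X$, evaluates $F$ and $dF$ at $n$ successively chosen points, and returns a point $\hat x$. The function used below is the classical tridiagonal quadratic [18, Section 2.1.2], and the adaptive choice of its coordinates follows [16]. The norm is built for the present purpose.

**Theorem 6.1.** *For every $n\ge1$ and $\beta\ge1$ there is a finite dimensional space $X$ with $\beta(X)\le\beta$ and the following property. For every $n$-step method there is a quadratic $F$ with $0\le d^2F(h,h)\le\|h\|^2$ and a minimizer $x^*\ne0$ such that*
$$F(\hat x)-F(x^*)\ge\frac1{240}\min\Big\{\frac1n,\frac{\beta^2}{n^2}\Big\}\|x^*\|^2.$$

*Proof.* Let $E=\mathbb R^{16(n+1)}$. Let $\Sigma$ be the set of its Euclidean unit vectors having some coordinate at least $\cos(\pi/12)$. Two vectors of $\Sigma$ make an angle of at most $2\pi/3$, so their inner product is at least $-\frac12$.

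Moreover, $\Sigma$ meets every subspace of codimension at most $n+1$. Indeed, the squared distances of the coordinate vectors from such a subspace sum to at most $n+1$. One of them is therefore at most $1/16<\sin^2(\pi/12)$, and the normalized projection of that vector lies in $\Sigma$.

*The space.* Put $N=2n+2$ and $H=\bigoplus_{k=0}^NE^{\otimes k}$, with Euclidean norm $|\cdot|$. For $\gamma=(v_1,\dots,v_N)\in\Sigma^N$, the vectors $u_0=1$ and $u_k=v_1\otimes\dots\otimes v_k$ are orthonormal. Writing $\xi_k=\langle h,u_k\rangle$, define
$$Q_\gamma(h)=\frac14\Big(\xi_0^2+\sum_{k=1}^N(\xi_k-\xi_{k-1})^2+\xi_N^2\Big),\qquad F_\gamma(h)=\frac12Q_\gamma(h)-\frac14\xi_0.$$
Let $X$ be $H$ with the norm
$$\|h\|^2=\max\Big\{\beta^{-2}|h|^2,\ \sup_\gamma Q_\gamma(h)\Big\}.$$
Since $Q_\gamma(h)\le|h|^2$, we have $|h|/\beta\le\|h\|\le|h|$. A Hilbert space has UMD constant one, so $\beta(X)\le\beta$. Clearly $0\le d^2F_\gamma(h,h)\le\|h\|^2$.

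*The minimizer.* Solving the tridiagonal system shows that the minimum of $F_\gamma$, subject to $\xi_k=0$ for $k\ge j$, is $-j/(8(j+1))$ for $1\le j\le N+1$. It also shows that a global minimizer is
$$x^*=\sum_{k=0}^Na_ku_k,\qquad a_k=1-\frac{k+1}{N+2}.$$

Let $\gamma'=(v_k')\in\Sigma^N$. Then $\langle x^*,u_k'\rangle=a_k\pi_k$, where $\pi_0=1$ and $\pi_k=\prod_{i\le k}\langle v_i,v_i'\rangle$. For $-\frac12\le\rho\le1$ we have $1-\rho\le3(1-|\rho|)$. Hence
$$\sum_{k=1}^N|\pi_k-\pi_{k-1}|\le3\sum_{k=1}^N(|\pi_{k-1}|-|\pi_k|)\le3.$$
The numbers $a_k$ decrease and lie in $[0,1]$, so the sequence $a_0\pi_0,\dots,a_N\pi_N,0$ has total variation at most $4$. Thus $Q_{\gamma'}(x^*)\le17/4$. Also $|x^*|^2\le2n+3\le5n$. Consequently
$$\|x^*\|^2\le5\max\{1,n/\beta^2\}. \tag{6.1}$$

*The choice of $\gamma$.* Let $w_1,\dots,w_n$ be the points queried and $w_{n+1}=\hat x$. When $w_k$ is announced, choose $v_k\in\Sigma$ so that $u_{k-1}\otimes v_k$ is orthogonal to $w_1,\dots,w_k$. For $k>n+1$, make it orthogonal to $w_1,\dots,w_{n+1}$. Each choice imposes at most $n+1$ linear conditions, so it is possible.

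We then have $\langle w_i,u_k\rangle=0$ for all $k\ge i$. So $F_\gamma(w_i)$ and $dF_\gamma(w_i)$ depend only on $v_1,\dots,v_i$, and each query can be answered when it is made. For the output we obtain
$$F_\gamma(\hat x)-F_\gamma(x^*)\ge\frac18\Big(\frac1{n+2}-\frac1{2n+4}\Big)\ge\frac1{48n}.$$
Combine this with (6.1). $\square$

For $n\ge\beta^2$, Corollary 5.1 is therefore optimal over spaces with UMD constant at most $\beta$, up to an absolute factor. Its order in $n$ is also optimal in each fixed space.

**Corollary 6.1.** *Let $X$ be an infinite dimensional UMD space. There is a $c>0$ with the following property. For every $n$ and every $n$-step method there is a quadratic $F$ with $0\le d^2F(h,h)\le\|h\|^2$ and a minimizer $x^*\neq0$ such that $F(\hat x)-F(x^*)\ge c\|x^*\|^2/n^2$.*

*Proof.* An infinite dimensional space with an equivalent uniformly convex norm contains uniformly complemented Euclidean spaces of all dimensions [6,20]. That is, there is a $\lambda$ such that for every $d$ there are operators $J:\ell_2^d\to X$ and $P:X\to\ell_2^d$ with $PJ=I$, $\|P\|\le1$ and $\|J\|\le\lambda$.

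A method on $X$, applied to functions of the form $F\circ P$, defines a method on $\ell_2^d$. Apply Theorem 6.1 with $\beta=1$, where the space constructed is Euclidean. If $x^*$ minimizes $F$, then $Jx^*$ minimizes $F\circ P$. So $c=1/(240\lambda^2)$ works. $\square$

## 7. Computations in Sobolev spaces

Let $X$ be a closed subspace of $L^p(\mu;\mathbb R^l)$, and let $|\cdot|$ now denote Euclidean length. This covers $W_0^{1,p}(\Omega)$ for bounded $\Omega$, through the map $y\mapsto\nabla y$. In these spaces there is a gauge with no supremum over martingales and no average over signs.

Put $p^*=\max\{p,q\}$ and $\lambda=p^*-1$. For $s,t\ge0$ let
$$v(s,t)=t^p-\lambda^ps^p,\qquad w(s,t)=p(1-1/p^*)^{p-1}(t-\lambda s)(s+t)^{p-1}.$$
Burkholder [3] proved that $v\le w$. He also proved that, for vectors in a Hilbert space,
$$\tau\mapsto w(|x+\tau h|,|y+\tau k|)\ \text{ is concave whenever }|k|\le|h|. \tag{7.1}$$
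We use his modification of $w$: let $u=v$ where $(p-2)(t-\lambda s)\le0$, and $u=w$ elsewhere.

**Lemma 7.1.** *The function $u$ satisfies $u\ge v$, is nondecreasing in $t$, and has property (7.1). The function $(x,y)\mapsto u(|x|,|y|)$ is $C^1$.*

*Proof.* The first assertion is clear. The functions $v$ and $w$ vanish on the ray $t=\lambda s$ and have the same gradient there.

For $p>2$, the derivatives $w_s$ and $w_t$ are positive multiples of $-s(s+t)^{p-2}$ and $(t-(p-2)s)(s+t)^{p-2}$. For $p<2$, the derivative $w_t$ is a positive multiple of $t(s+t)^{p-2}$. It follows that $u_t\ge0$, that $u_s=0$ when $s=0$, and that $u_t=0$ when $t=0$. Since $u$ is homogeneous of degree $p>1$, this proves monotonicity and differentiability.

To check (7.1), we may assume that $s=|x+\tau h|$ and $t=|y+\tau k|$ never vanish, by adding a small constant coordinate and passing to the limit. Where $u=v$, the second derivative in $\tau$ is at most
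$$p\min\{1,p-1\}\big(\lambda t^{p-2}|k|^2-\lambda^ps^{p-2}|h|^2\big).$$
This is nonpositive, because $t^{p-2}\le(\lambda s)^{p-2}$ there and $\lambda\ge1$. The equation $t^2=\lambda^2s^2$ either holds for all $\tau$ or has at most two roots. Our function of $\tau$ is therefore $C^1$ and piecewise concave, hence concave. $\square$

**Theorem 7.1.** *Put $c_p=\max\{1,\sqrt{p-1}\}$ and $\omega_n=\frac1{64}\sum_{k<n}|d_k|^2$, the sum being taken pointwise. Then*
$$W_n(x)=\frac{(8c_p)^p}{p}\int u\Big(|x|,\big(\omega_n+\tfrac1{16}|x-z_{n-1}|^2\big)^{1/2}\Big)\,d\mu$$
*is a gauge on $X$ of exponent $p$ and constant $8c_p(p^*-1)$.*

*Proof.* The second argument of $u$ is the length of the vector $(\sqrt{\omega_n},\frac14(x-z_{n-1}))$. Concavity and differentiability of $W_n$ therefore follow from Lemma 7.1 and dominated convergence. Since $u(1,\frac14)<0$, we have $W_1\le0$. By continuity and homogeneity there are $B,\delta>0$ with $u(s,t+s/4)\le Bt^p-\delta s^p$. Taking $t=\sqrt{\omega_n}+|z_{n-1}|/4$ completes the proof of (G1).

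Khintchine's inequality for $p\ge2$, and Minkowski's inequality for $p\le2$, give
$$[h_1,\dots,h_n]\le c_p\Big\|\Big(\sum|h_k|^2\Big)^{1/2}\Big\|_{L^p}.$$
Together with $u\ge v$, this proves (G2).

For (G3), define $\widetilde W$ by adding $\frac9{16}|x-z_n|^2$ under the square root in $W_n$. It is concave by Lemma 7.1, because $\frac1{16}+\frac9{16}\le1$. It dominates $W_n$, with equality at $z_n$. It also dominates $W_{n+1}$, because $|d_n|^2\le2|x-z_{n-1}|^2+2|x-z_n|^2$ implies
$$\tfrac1{64}|d_n|^2+\tfrac1{16}|x-z_n|^2\le\tfrac1{16}|x-z_{n-1}|^2+\tfrac9{16}|x-z_n|^2.\qquad\square$$

With this gauge, (2.1) stores only the sum of the $g_k$, the last point $z_{n-1}$, and the scalar weight $\omega_n$. In $W_0^{1,p}$ it is a convex variational problem with $p$-growth, like the problem that defines the metric gradient.

For $p=2$, identifying $X$ with $X^*$, the rule becomes $60z_n=g_1+\dots+g_n-4z_{n-1}$. The points $z_1,\dots,z_n$ then span the same space as the first $n$ gradients. With $V_n$ equal to that span, Algorithm 1 produces exactly the iterates of Hestenes and Stiefel on a positive definite quadratic.

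As an example, let $p>2$ and consider
$$I(y)=\frac12\int_\Omega a\nabla y\cdot\nabla y-\ell(y),\qquad y\in W_0^{1,p}(\Omega).$$
Here $\ell$ is a bounded linear functional, and $a$ is a symmetric positive semidefinite matrix function whose operator norm lies in $L^{p/(p-2)}$. The coefficient may be unbounded and degenerate, so the form need be neither bounded nor coercive on $H_0^1$. Suppose that $I$ has a minimizer $y^*$. Starting from zero, Hölder's inequality, Lemma 4.1(3), and Theorems 5.1 and 7.1 give
$$I(y_n)-I(y^*)\le\frac{128\,(p-1)^3\,\|a\|_{L^{p/(p-2)}}\,\|\nabla y^*\|_{L^p}^2}{n^2}.$$
The same estimate holds for the problem restricted to any finite element subspace, with a constant independent of the mesh.

The norm $\max|y'|$ of the theory of weak extrema, which is considered in [22], is not UMD. On piecewise linear functions with $N$ pieces and zero boundary values, however, it is within a factor $e$ of the $\ell^p$ norm of the slopes, where $p=\max\{2,\ln N\}$. Theorems 5.1 and 7.1 then bound the error for convex quadratic functionals by $O(MR^2(1+\ln N)^3/n^2)$, with $M$ and $R$ measured in the norm $\max|y'|$.
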